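# On the Dating Problem with an Unknown Prior and Unknown Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a version of the Dating Problem in which the man knows neither how the women's values are distributed nor how noisy a date is. He has a pool of $n$ independently drawn women, whom he may date in any order. Each date shows a woman's value plus noise from a common log-concave density. Suppose some strategy that knows the prior and the noise picks the best woman with probability $p$, using at most $T$ dates in expectation, where $T\ge n$. We give a strategy that knows neither and succeeds with probability at least $p-\eta$ in $C_\eta T$ dates. The factor $C_\eta$ does not depend on $n$, $T$, the prior, or the noise. The same holds for reaching a given percentile $Q$ when $n=O(\frac1{1-Q})$.

## Introduction

A man is given a pool of $n$ women. Woman $i$ has a hidden quality $q_i$, her percentile, and the $q_i$ are independent and uniform on $(0,1)$. Her *value* is $\mu(q_i)$ for a nondecreasing function $\mu$, so the values can follow any prior. Each date with her produces a *score* $\mu(q_i)+Z$, where $Z$ is a fresh draw from a log-concave density $f$. The man chooses whom to date as he goes, may return to anyone, and ends by proposing to one woman. A strategy is *informed* if it may depend on $\mu$ and $f$, and *blind* if it may not.

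Standley and Roytman (*On the Dating Problem*, 2007) treat $\mu(q)=q$ and $Z$ uniform on $[-1,0]$, with an unlimited stream of women and no returns. Their strategy is tuned to that model and meets $O(\frac1{1-Q})$ women to secure quality $Q$. They ask whether its number of dates is optimal up to a constant, and they raise Gaussian and pre-screened variants. Behind these questions is a general one: how should the man search, and how much does he need to know about the model? For pools of the size they use, we show that knowing the model saves only a constant factor.

**Theorem 1:** For every $\eta\in(0,1)$ and $\kappa\ge1$ there is a constant $C$, polynomial in $\kappa/\eta$, with the following property. For all $T\ge n$ there is a blind strategy using at most $CT$ dates such that, for every $\mu$, every log-concave $f$, and every informed strategy using at most $T$ dates in expectation,
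$$\Pr[\text{the blind strategy succeeds}]\ \ge\ \Pr[\text{the informed strategy succeeds}]-\eta .$$
Success may mean proposing to the best woman in the pool. It may also mean proposing to a woman of quality at least $Q$, for any $Q\ge1-\kappa/n$.

In bandit language this is best-arm identification. For known unit-variance Gaussian noise, the fixed-confidence cost of an instance is given by the gap-entropy formula. It was conjectured by Chen and Li (2016), partly proved by Chen, Li and Qiao (2017), and settled by Aronow, Kallus and Lopatto (arXiv:2609.10529); see also Yao, Zhao and Zhou (arXiv:2609.13703). For unknown priors, Carpentier and Valko (2015) and Pilliat (arXiv:2510.27319) obtain Gaussian-type rates up to polylogarithmic factors. Such rates can be polynomially too slow when the noise has a sharp edge. Adaptation to unknown symmetric log-concave noise is understood for estimating a single location, where Wang and Gao (arXiv:2609.20749) removed the logarithmic losses of Compton and Valiant. We know of no earlier selection strategy that is within a constant of optimal for all priors and all log-concave noises.

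## Strategy

A naïve strategy would feed a noise-adaptive estimator into a Gaussian elimination algorithm. Its guarantee would depend only on the Hellinger distances between the women's score distributions. No such guarantee can be tight: the Data section gives two noises with identical Hellinger distances and different optimal costs. The man must also exploit the fact that, for some noises, one very low score is nearly conclusive.

Our strategy is built from two tests. Each compares a *candidate* with a *reference* woman and accepts or rejects the candidate. The absolute constants $c_0,C_0,C_1$ are fixed in the Analysis. All samples are fresh unless we say otherwise.

**The shift test** has parameters $N,L\ge1$. Let $J$ be the least integer with $2^J\ge10N$. For $|j|\le J$ put $u_j=1/(1+2^{-j})$ and $b_j=2^{-|j|}$. Give vectors indexed by $j$ the inner product $\langle y,y'\rangle=\sum_j y_jy'_j/b_j$. Let $\gamma=c_0/\sqrt N$ and $M=\lceil C_0N\rceil$. One trial takes three samples of $M$ scores from the reference and one from the candidate.

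1. Let $x_j$ be the $\lceil Mu_j\rceil$-th smallest score in the first sample.
2. Let $\hat d_j(s)$ be the fraction of the second sample in $(x_j,x_j+s]$. Let $\hat s$ be the least $s\ge 0$ with $\|\hat d(s)\|\ge\gamma/2$, and accept if there is none. Put $y=\hat d(\hat s)/\|\hat d(\hat s)\|$ and $\psi(x)=\sum_j y_j\mathbf 1\{x\le x_j\}/b_j$.
3. Reject if the average of $\psi$ on the candidate's sample exceeds its average on the third sample by at least $\gamma/8$. Otherwise accept.

The test returns the majority of $2\lceil L\rceil+1$ trials. It uses $O(NL)$ dates. The use of dyadic quantiles is in the spirit of Wang and Gao.

**The screening test** has parameters $t\ge1$ and $L\ge8$. Put $m=\lceil800t\rceil$, $m'=\lceil me^{L/2}\rceil$ and $\alpha=L(m+m')/m$. The test needs a *record* of $m'$ scores of the reference. It rejects if either of the following steps does.

1. If $L\le14m$, run the shift test with parameters $(\max(1,7m/L),L)$.
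2. Take $m$ scores of the candidate and pool them with the record. Let $R_1,\dots,R_m$ be their ranks, counted from the bottom. Reject if $S=\sum_i\ln^+(\alpha/R_i)\ge4L$.

Apart from the record, this uses $O(t)$ dates. The statistic $S$ is a rank version of the truncated product of p-values (Zaykin et al., 2002).

**The knockout** has a parameter $t\ge1$. In round $j=1,2,\dots$ the remaining women are paired, with at most one bye. Each pair takes the shift test with parameters $(4j^4t,\,j+5)$. The candidate advances if she is accepted, and otherwise the reference advances. This follows Feige, Raghavan, Peleg and Upfal (1994) and Even-Dar, Mannor and Mansour (2002).

**The blind strategy** has parameters $K,W,\lambda,N^*,L^*$. All women start as survivors. At stage $k=0,1,\dots,K+1$, let $n_k$ be the number of survivors and put $w_k=2^{k-K}n_k$. If $w_0+\dots+w_k>W$, the man gives up and proposes arbitrarily. Otherwise, for $k\le K$, he sets
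$$t_k=2C_1\lambda2^k,\qquad \lambda_k=\lambda+\ln^+(1/w_k).$$
He chooses a reference by a knockout among the survivors with parameter $t_k$; losing the knockout eliminates nobody. He then gives every other survivor the screening test $(t_k,\lambda_k)$, with one shared record, and eliminates those it rejects. Elimination against a nearly best reference is due to Karnin, Koren and Somekh (2013). Allowing each stage an error proportional to its share of the cost is due to Chen, Li and Qiao.

If the man has not given up by the end of stage $K+1$, the survivors form the *shortlist*. He takes the reference samples of a shift test $(N^*,L^*)$ from any one woman, and candidate samples from every woman on the shortlist. A woman's *rating* is the supremum of the $s$ for which she is accepted after $s$ is subtracted from all her scores. He proposes to the woman with the highest rating, breaking ties uniformly.

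## Analysis

Throughout, $C$ denotes absolute constants and $F$ is the distribution function of $Z$. Put
$$h(\Delta)=\int\big(\sqrt{f(z)}-\sqrt{f(z-\Delta)}\big)^2dz .$$
The function $\sqrt h$ is continuous and subadditive. By Prékopa's theorem the even function $2-h$ is log-concave, so $h$ is nondecreasing on $[0,\infty)$, going from $0$ to $2$. Let $\omega(N)$ be the least $\Delta\ge 0$ with $h(\Delta)=1/N$. We often use the standard bound
$$\text{shifting $t$ independent scores by $\Delta$ changes any probability by at most }\sqrt{t\,h(\Delta)}.\tag{1}$$

To account for conclusive low scores, define, for $\Delta\ge0$ and $L\ge1$,
$$r(z)=\frac{f(z)}{f(z-\Delta)},\qquad \ell(z)=(\ln r(z)-1)^+,\qquad D_L(\Delta)=h(\Delta)+E[\min(\ell(Z),L)].$$
Here $z$ lies in the support of $f$, and $r$ may be infinite. By log-concavity, $r$ is nonincreasing in $z$. Also $\ln r$ is convex in $\Delta$ and vanishes at $0$, so $\ell$ is nondecreasing in $\Delta$. Thus $D_L(\Delta)$ is nondecreasing in both $\Delta$ and $L$, while $D_L(\Delta)/L$ is nonincreasing in $L$. Since $(1-e^{-1/2})^2>1/7$,
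$$\Pr[\ell(Z)>0]\le7h(\Delta),\qquad h(\Delta)\le D_L(\Delta)\le8L\,h(\Delta).\tag{2}$$

We call a gap $\Delta$ **$(t,L)$-clear** if $tD_L(\Delta)\ge L$. A **schedule** is a sequence $L_0,L_1,\ldots\ge1$ with $\sum_k e^{-L_k}\le1$. We will show that the blind strategy keeps up with every schedule, and that every successful informed strategy yields a cheap schedule.

**Lemma 1:** For suitable $c_0$ and $C_0$, the shift test accepts with probability at least $1-e^{-L}$ if the candidate's value is at least the reference's. It rejects with probability at least $1-e^{-L}$ if her value is lower by at least $\omega(N)$.

**Proof:** Take the reference's value to be $0$ and put $\Delta=\omega(N)$. Since $\psi$ is nonincreasing, raising the candidate's scores can only help her. It therefore suffices to show that one trial errs with probability at most $0.01$ at the candidate values $0$ and $-\Delta$. The majority then errs with probability at most $0.04^L$.

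Put $v_j=F(x_j)$, and note that $b_j/2\le\min(u_j,1-u_j)\le b_j$. By Chebyshev's inequality for binomial counts, $|v_j-u_j|\le b_j/4$ for all $j$, except with probability $C\sum_j1/(Mb_j)\le CN/M$. Fix such a first sample, and let $d_j=F(x_j+\Delta)-F(x_j)$.

We first show that $\|d\|\ge\gamma$. Let $G(u)=F(F^{-1}(u)+\Delta)-u$. It is nonnegative. It is also concave, because its derivative at $u=F(x)$ is $f(x+\Delta)/f(x)-1$. Hence
$$|G'(u)|\le\frac{G(u)}{\min(u,1-u)},\qquad G(u)\le G(v)\max\Big(\frac uv,\frac{1-u}{1-v}\Big).$$
In particular $G\le4G(v_j)=4d_j$ on $[u_j,u_{j+1}]$.

Let $\epsilon=u_{-J}\le1/(10N)$. Split $h(\Delta)=\int(\sqrt{f(x+\Delta)}-\sqrt{f(x)})^2dx$ at $F^{-1}(\epsilon)$ and $F^{-1}(1-\epsilon)$. On the tails, bound the integrand by the sum of the two densities. This gives
$$\frac1N\le4\epsilon+G(\epsilon)+\int_\epsilon^{1-\epsilon}G'(u)^2du\le5\epsilon+\frac{G(\epsilon)^2}{\epsilon}+C\sum_j\frac{d_j^2}{b_j}\le\frac1{2N}+C\|d\|^2.$$
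So $\|d\|\ge\gamma$ for a small absolute $c_0$, which we now fix.

Next consider the event $\{X\le x_j\}$ for $j\le0$, and $\{X>x_j\}$ for $j\ge0$. At value $0$ it has probability at most $2b_j$. Moving to value $-\Delta$ changes the square root of this probability by at most $N^{-1/2}\le\sqrt{20b_j}$. So its probability is at most $Cb_j$ at both values, and $d_j\le C\sqrt{b_j/N}$. Therefore
$$E\|\hat d(\Delta)-d\|^2\le\sum_j\frac{d_j}{Mb_j}\le\frac CM\sum_j\frac1{\sqrt{Nb_j}}\le\frac CM .$$
Except with probability $CN/M$, then, $\|\hat d(\Delta)-d\|\le\gamma/4$. In that case $\hat s\le\Delta$. Since $y\ge0$ and $\hat d$ is nondecreasing,
$$\langle y,d\rangle\ge\langle y,\hat d(\Delta)\rangle-\gamma/4\ge\langle y,\hat d(\hat s)\rangle-\gamma/4\ge\gamma/4 .$$

The mean of $\psi$ at value $-\Delta$ exceeds its mean at $0$ by exactly $\langle y,d\rangle$. At either value, for $i\le j$, the indicators of $X\le x_i$ and $X\le x_j$ have covariance
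$$\Pr[X\le x_i]\Pr[X>x_j]\le C\sqrt{b_ib_j}\,2^{-(j-i)/2}.$$
So the variance of $\psi$ is at most $C\|y\|^2=C$. By Chebyshev's inequality, step 3 errs with probability at most $CN/M$. Taking $C_0$ large finishes the proof. ∎

**Lemma 2:** A knockout among $m$ women uses $O(mt)$ dates. With probability at least $0.99$, the gap $\Delta'$ between the highest value and the winner's value satisfies $h(\Delta')\le1/t$.

**Proof:** Round $j$ has at most $m2^{1-j}$ pairs, each costing $O(j^5t)$ dates. In that round the highest remaining value falls by at most $\omega(4j^4t)$, except with probability $e^{-j-5}$. These probabilities sum to less than $0.01$. Subadditivity gives $\sqrt{h(\Delta')}\le\sum_j(4j^4t)^{-1/2}\le t^{-1/2}$. ∎

**Lemma 3:** The screening test rejects with probability at most $2e^{-L}$ if the candidate's value is at least the reference's. It rejects with probability at least $0.95$ if her value is lower by a $(t,L)$-clear gap $\Delta$.

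**Proof:** Raising the candidate's value can only lower $S$. When the two values are equal, the $R_i$ are drawn without replacement from $\{1,\dots,m+m'\}$. Drawing with replacement instead can only increase the expectation of a continuous convex function of the sum $S$ (Hoeffding, 1963, Theorem 4). So
$$E[e^{S/2}]\le\Big(1+\frac1{m+m'}\int_0^\alpha\big(\sqrt{\alpha/x}-1\big)dx\Big)^m=(1+L/m)^m\le e^L .$$
Thus $\Pr[S\ge4L]\le e^{-L}$. With Lemma 1, this proves the first claim.

For the second claim, suppose first that $h(\Delta)\ge L/(7m)$. Then $L\le14m$, and step 1 rejects with probability at least $1-e^{-8}$.

Otherwise $E[\min(\ell,L)]\ge L/(2t)$, and $v=\Pr[\ell(Z)>0]\le L/m$ by (2). Take the reference's value to be $0$, write the candidate's scores as $Z_i-\Delta$, and put $Y_i=\min(\ell(Z_i),L/4)$. Let $I$ be the set of $i$ with $\ell(Z_i)>0$. Since $r$ is nonincreasing, every $i\in I$ has
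$$F(Z_i)\le v,\qquad F(Z_i-\Delta)\le F(Z_i)/r(Z_i)\le ve^{-1-Y_i}.$$
For such $i$ it follows that
$$\frac{e^{Y_i}}\alpha E[R_i\mid Z_i]\le\frac{e^{Y_i}}\alpha\big(1+mv+m've^{-1-Y_i}\big)\le2e^{-L/4}+e^{-1}\le1 .$$
Using $\ln x\le x$, we have
$$S\ge\sum_{i\in I}\ln(\alpha/R_i)\ge\sum_iY_i-\sum_{i\in I}R_ie^{Y_i}/\alpha .$$
The last sum has mean at most $mv\le L$, so it exceeds $40L$ with probability at most $1/40$. The sum $\sum_iY_i$ has mean at least $100L$, and its variance is at most $L/4$ times its mean. So it falls below $50L$ with probability at most $1/100$. Outside these two events $S\ge10L$. ∎

The next lemma says that knowing $f$ would not give a much better test. Pensia, Jog and Loh (2024) characterize the sample size of such lopsided tests by other divergences; we prove the form we need.

**Lemma 4:** Let $0<\rho\le1$, $L\ge8\ln(32/\rho)$ and $\Delta\ge0$. Suppose a randomized test on $t$ scores rejects with probability at most $8e^{-L/2}$ at value $0$, and at least $\rho$ at value $-\Delta$. Then $tD_L(\Delta)\ge\rho L/64$.

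**Proof:** Work at value $-\Delta$, where the log-likelihood ratio is $\Lambda=\sum_i\ln r(Z_i)$. The probability of rejecting with $\Lambda\le3L/8$ is at most $8e^{-L/8}\le\rho/4$. So $\Pr[\Lambda>3L/8]\ge3\rho/4$.

Write $\ln r=\ln\min(r,e)+\ell$. With $p=f(z)$ and $p_0=f(z-\Delta)$,
$$E[\min(r,e)]-1=\int\big(p\min(r,e)-2p+p_0\big)\le8h(\Delta).$$
Indeed, the integrand is $(p-p_0)^2/p_0$ where $p\le ep_0$, and $(e-2)p+p_0$ elsewhere. In both cases it is at most $8(\sqrt p-\sqrt{p_0})^2$.

If $th(\Delta)\ge L/64$ we are done. Otherwise Markov's inequality gives
$$\Pr\Big[\sum_i\ln\min(r(Z_i),e)\ge L/4\Big]\le e^{-L/8}\le\rho/4 .$$
Then $\sum_i\ell(Z_i)\ge L/8$ with probability at least $\rho/2$, and so $tE[\min(\ell,L)]\ge\rho L/16$. ∎

The reference is only nearly the best woman. An error in her value could ruin a rejection probability as small as $e^{-L}$. Translation invariance lets us charge that error to the candidate, for whom only a constant probability is at stake.

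**Lemma 5:** There is an absolute $C_1\ge1$ such that the following holds for $t\ge1$ and $L\ge34$. If $\Delta$ is $(t,L)$-clear and $h(\Delta')\le1/(C_1t)$, then $\Delta-\Delta'$ is positive and $(C_1t,L)$-clear.

**Proof:** Regard the screening test, with a simulated reference of value $0$, as a randomized test on at most $C't$ scores of the candidate, where $C'$ is absolute. Let $C_1=128C'$. By Lemma 3 and (1), the test rejects the value $-(\Delta-\Delta')$ with probability at least $1/2$. So this value is negative, by the first claim of Lemma 3. Now apply Lemma 4 with $\rho=1/2$. ∎

We can now analyze the stages on any fixed pool. Let $\Delta_i$ be the gap between the best woman's value and woman $i$'s value. Given a schedule, let $a_k$ count the women, including the best, whose gaps are not $(2^k,L_k)$-clear.

**Lemma 6:** Let $A\ge1$, $0<\delta<1$ and $2^K\ge n$. Set $W=14A/\delta$ and $\lambda=34+\ln(W/\delta)$. The stages always use $O(\lambda W2^K)$ dates, and a shortlist has at most $W$ women. If some schedule satisfies
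$$\sum_{k\le K}2^ka_k\le A2^K,\tag{3}$$
then the best woman is shortlisted with probability at least $1-\delta$.

**Proof:** Stage $k$ uses $O(\lambda w_k2^K)$ dates apart from its record. The reference always survives, so $n_k\ge1$ and $e^{\lambda_k}\le e^\lambda2^{K-k}$. The record therefore costs $O(\lambda e^{\lambda/2}2^{(K+k)/2})$ dates, and $e^{\lambda/2}=O(W)$. Summing over $k$ gives the bound on dates. The bound on the shortlist follows from $w_{K+1}\le W$.

Whoever the reference is, stage $k$ eliminates the best woman with conditional probability at most $2e^{-\lambda_k}\le2e^{-\lambda}w_k$. Over all executed stages this totals at most $2We^{-\lambda}\le\delta/2$.

It remains to bound the chance of giving up while she survives. Condition on the past at an executed stage $k\le K$ that she has reached. There are two cases.

- If $w_k<e^{-L_k}$, then $w_{k+1}\le2e^{-L_k}$.
- If $w_k\ge e^{-L_k}$, then $\lambda_k\le2\lambda L_k$. By the monotonicity of $D_L$ and $D_L/L$, every $(2^k,L_k)$-clear gap is $(2\lambda2^k,\lambda_k)$-clear. By Lemmas 2, 5 and 3, each survivor with such a gap is eliminated with probability at least $0.99\cdot0.95>0.9$. So the expectation of $n_{k+1}$ is at most $a_k+n_k/10$.

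Let $\tilde w_k$ equal $w_k$ if stage $k$ is reached with the best woman surviving, and $0$ otherwise. We have shown that
$$E[\tilde w_{k+1}]\le\tfrac15E[\tilde w_k]+2\cdot2^{k-K}a_k+2e^{-L_k}.$$
Since $w_0\le1$, summing gives $E[\sum_k\tilde w_k]\le\frac54(3+2A)\le7A$. By Markov's inequality, the man gives up while she survives with probability at most $7A/W=\delta/2$. ∎

We turn to informed strategies. We may assume that such a strategy begins by relabeling the women at random. Let $s(q)$ be the probability that it proposes to woman 1 when $q_1$ is set to $q$. The quality of its choice then has density $n\,s(q)$. The next proof sorts a stopping time into disjoint scales, a device that goes back to Farrell (1964) and is used by Chen and Li.

**Lemma 7:** Suppose a strategy always uses at most $2^K$ dates, where $2^K\ge n$, and suppose $s(q_0)\ge\rho>0$. Then there is a schedule such that the sets
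$$U_k=\{q<q_0:\ \mu(q_0)-\mu(q)\text{ is not }(2^k,L_k)\text{-clear}\}$$
have lengths satisfying $n\sum_{k\le K}2^k|U_k|\le C_\rho2^K$. The constant $C_\rho$ depends only on $\rho$, polynomially in $1/\rho$.

**Proof:** Let $\tau=\infty$ if woman 1 receives the proposal. Otherwise let $\tau$ be the larger of $1$ and her number of dates. Treat the other women as internal randomness. Then whether $\tau\le t$, and its value if so, is a randomized function of her first $t$ scores. Write $P_q$ and $E_q$ for probability and expectation when $q_1=q$. By symmetry,
$$\int_0^1E_q[\min(\tau,2^K)]\,dq\le1+\frac{2^K}n+\frac{2^K}n\le\frac{3\cdot2^K}n.\tag{4}$$
For $j\ge0$ let $\delta_j=P_{q_0}[2^{j-1}<\tau\le2^j]$, so that $\sum_j\delta_j\le1-\rho$. Define $L'_k$ by
$$e^{-L'_k}=\frac18\Big(2^{-k}+\sum_{j\le k}2^{j-k}\delta_j\Big).\tag{5}$$
Then $L'_k\ge1$ and $\sum_ke^{-L'_k}\le1/2$.

Fix $q<q_0$ and $k$ with $P_q[\tau>2^k]\le\rho/2$. Write $\Delta=\mu(q_0)-\mu(q)$ and $L=L'_k$. We claim that
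$$2^kD_L(\Delta)\ge cL,\qquad\text{where } c=\frac{\rho^2}{256\ln(128/\rho)} .$$
The event $\{\tau\le2^k\}$ is more likely at $q$ than at $q_0$ by at least $\rho/2$. By (1), $2^kh(\Delta)\ge\rho^2/4$. This proves the claim if $L\le8\ln(128/\rho)$.

For larger $L$, put $j_0=k-\lfloor L/2\rfloor$. One of the events $\{\tau\le2^{j_0}\}$ and $\{2^{j_0}<\tau\le2^k\}$ is more likely at $q$ by at least $\rho/4$.

- If it is the first, then $j_0\ge0$, and (1) gives $2^kh(\Delta)\ge2^{\lfloor L/2\rfloor}\rho^2/16\ge L\rho^2/32$.
- If it is the second, then by (5) its probability at $q_0$ is at most $2^{L/2}\cdot8e^{-L}\le8e^{-L/2}$. Lemma 4 gives $2^kD_L(\Delta)\ge\rho L/256$.

This proves the claim.

Let $g=\lceil\log_2(1/c)\rceil$. Take the schedule with $L_k=\ln(3g)$ for $k<g$ and $L_k=L'_{k-g}$ for $k\ge g$. By the claim, $q\in U_k$ only if $k<g$ or $P_q[\tau>2^{k-g}]>\rho/2$. Hence
$$\sum_{k\le K}2^k\mathbf 1\{q\in U_k\}\le2^g+\frac{2^{g+1}}\rho\sum_{j=0}^K2^jP_q[\tau>2^j]\le2^g+\frac{2^{g+2}}\rho E_q[\min(\tau,2^K)].$$
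Integrate over $q$ and use (4). ∎

**Proof of Theorem 1:** We may assume $\eta\le1/10$ and $\kappa\ge\ln(1/\eta)$, and it suffices to lose $10\eta$ in place of $\eta$. Let $K$ be least with $2^K\ge T/\eta$. Put
$$\rho=\eta/\kappa,\qquad A=(2\kappa+C_\rho)/\eta,\qquad\delta=\eta/A .$$
Take $W$ and $\lambda$ from Lemma 6, and let $B\ge2^K$ be its bound on dates. Put $N^*=2B/\delta^2$ and $L^*=\ln(2W/\eta)$. The ratings cost $O(WN^*L^*)$ dates, so the total is at most $T$ times a polynomial in $\kappa/\eta$.

Force the informed strategy to propose after at most $2^K$ dates. By Markov's inequality this lowers its success probability by at most $\eta$.

*Pools on which the informed strategy succeeds usually satisfy (3).* Let $Q_0=\max(0,1-\kappa/n)$. For either goal, the strategy succeeds with a choice below $Q_0$ with probability at most $e^{-\kappa}\le\eta$. Let $\mathcal F=\{q\ge Q_0:s(q)\ge\rho\}$. The choice lies in $[Q_0,1)\setminus\mathcal F$ with probability at most $\kappa\rho=\eta$. If $\mathcal F$ is empty we are done.

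Otherwise pick $q_0\in\mathcal F$ within $\eta/n$ of $\inf\mathcal F$. Then the choice lies in $[Q_0,q_0)$ with probability at most $2\eta$. Take the schedule that Lemma 7 gives for $q_0$, and put
$$V=\sum_{i=1}^n\sum_{k\le K}2^k\,\mathbf 1\{q_i\in U_k\text{ or }q_i\ge q_0\}.$$
Then $E[V]\le(C_\rho+2\kappa)2^K$, so $\Pr[V>A2^K]\le\eta$. Call the pool *good* if $\max_iq_i\ge q_0$ and $V\le A2^K$. The probability that the informed strategy succeeds and the pool is not good is at most $4\eta$. Since $D_L$ is nondecreasing in the gap, every good pool satisfies (3).

*On a good pool the blind strategy does nearly as well.* Condition on the sorted qualities of a good pool. Success then means choosing one of the top $i_0$ women, for some $i_0\ge0$. Call a woman a *leader* if her gap is at most $\omega(N^*)$, and let $i_1$ be the number of leaders. Since $N^*>8\cdot2^K$, (2) shows that no leader's gap is $(2^K,L_K)$-clear. So $i_1\le a_K\le A$.

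Exchanging the qualities of the best woman and another leader shifts the scores of two women. By (1), this changes the probability of any outcome of a procedure with at most $B$ dates by at most $\sqrt{2B/N^*}=\delta$. We use this twice.

First, the assignment of qualities to labels is uniform. So the informed strategy chooses each leader with a probability within $\delta$ of its probability of choosing the best. Each of these probabilities is thus at most $1/i_1+2\delta$. Its conditional success probability is therefore at most $\min(1,i_0/i_1)+2\eta$.

Second, by Lemma 6, each leader is shortlisted with probability at least $1-2\delta$. So all of them are, with probability at least $1-2\eta$. Condition on such a shortlist.

Up to a common constant, woman $i$'s rating is $\mu(q_i)+\xi_i$, where the $\xi_i$ are independent and identically distributed given the reference samples. By Lemma 1, all the $\xi_i$ lie in $[0,\omega(N^*)]$ except with probability $2We^{-L^*}=\eta$. In that case a leader wins. Moreover, exchanging $\xi_i$ and $\xi_j$ shows that the better of two shortlisted women is at least as likely to win as the other. The blind strategy therefore succeeds with conditional probability at least $\min(1,i_0/i_1)-3\eta$.

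The losses total $\eta+4\eta+2\eta+3\eta=10\eta$. ∎

The same strategy has a guarantee on each fixed pool, with no prior at all. For a pool with a unique highest value, define
$$\mathcal H=n+\inf_{\text{schedules}}\ \sum_{i\ne\text{best}}\ \sum_{k\ge0}2^k\,\mathbf 1\{\Delta_i\text{ is not }(2^k,L_k)\text{-clear}\}.$$

**Theorem 2:** For every log-concave $f$ and every such pool with $\mathcal H\le T$, the strategy of Theorem 1 proposes to the best woman with probability at least $1-\eta$.

**Proof:** Use the parameters of the last proof. Some schedule makes the double sum at most $2T<2^K$. So (3) holds, and every other woman's gap is $(2^K,L_K)$-clear. The best woman is then the only leader. She is shortlisted with probability at least $1-\delta$ and then wins with probability at least $1-\eta$. Rescale $\eta$ as before. ∎

The quantity $\mathcal H$ refines gap entropy. Put each woman other than the best in group $j$, where $j\ge0$ is least with $2^jh(\Delta_i)\ge1$, and give her weight $2^j$. Let $H$ be the total weight and $p_j$ the share of group $j$. The schedule (5), with $p_j$ in place of $\delta_j$, has $L_k\le\ln(8/p_j)+k-j$ for $k\ge j$. Using only $D_L\ge h$, we get
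$$\mathcal H=O\Big(H\Big(1+\sum_jp_j\ln\frac1{p_j}\Big)\Big).$$
For Gaussian noise this is the gap-entropy bound at constant confidence.

## Data

The following table is analytic. Take $\mu(q)=q$, and let $T^*(n)$ be the least expected number of dates with which an informed strategy picks the best woman with probability at least $1/2$. The gaps in $[0,1]$ that are not $(2^k,L)$-clear form an interval starting at $0$, whose length we call $\beta_k$. All entries are up to constant factors.

| Noise $Z$ | $h(\Delta)$ | $\beta_k$ | $T^*(n)$ |
|---|---|---|---|
| Uniform on $[-1,0]$ | $\Delta$ | $2^{-k}$ | $n\log n$ |
| Standard exponential | $\Delta$ | $2^{-k}$ | $n\log n$ |
| Minus a standard exponential | $\Delta$ | $\min(1,L2^{-k})$ | $n\log n\log\log n$ |
| Standard Gaussian | $\Delta^2$ | between $2^{-k/2}$ and $\sqrt L\,2^{-k/2}$ | $n^2$ |

In the first two rows, $\ell=\infty$ with probability of order $\Delta$, and $\ell=0$ otherwise. In the third row $\ell=0$ always. The fourth row uses (2). This gives the column $\beta_k$.

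For the upper bounds, take $L_k=3+2\ln(1+|k-k_0|)$, where $2^{k_0}$ is of order $n$, or of order $n^2$ in the last row. With probability at least $0.95$ the smallest gap exceeds $1/(20n)$. Every other woman's gap is then clear for all $k>k_0+O(1)$. The expected number of other women with gap at most $\beta$ is at most $n\beta$. So with probability at least $0.9$,
$$\mathcal H=O\Big(n\sum_{k\le k_0+O(1)}2^k\beta_k\Big),$$
and Theorem 2 applies.

For the lower bounds, stop the strategy after $2^K$ dates, where $K$ is least with $2^K\ge\max(n,10T)$. Its choice exceeds $1-2/n$ with probability at least $0.4-e^{-2}>1/4$. So $s(q_0)\ge1/8$ for some $q_0\ge1-2/n$. Lemma 7 gives a schedule with $n\sum_{k\le K}2^k\beta_k=O(2^K)$. In the first two rows the sum has order $K$, and in the last it is $\Omega(2^{K/2})$. In the third it is $\Omega(K\log K)$, because at most $\sqrt K$ terms of a schedule lie below $\frac12\ln K$. These give the stated bounds.

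The second and third rows have exactly the same $h$ but different costs. The blind strategy attains all four rows without being told which one it faces.

## Merits, Limitations, and Open Problems

Theorem 1 assumes nothing about the prior, so it covers Gaussian values and pools whose distribution has been altered by pre-screening. The noise may be skewed, bounded or discontinuous at its edges, and its scale is unknown. The comparison is with the best informed strategy for each model, at every $n$ and every budget $T\ge n$.

The result also has limits. The noise must be additive, log-concave, and the same for every woman. The blind man returns to earlier women, which the original game forbids, and proposals are always accepted. He is given a budget and loses an additive $\eta$, so he does not obtain the certainty that Standley and Roytman do. For the same reason, our theorems do not contain the fixed-confidence Gaussian results, which also treat vanishing error probabilities. Finally, our constant grows with $n(1-Q)$, and we claim no constant factor against strategies that meet far more than $\frac1{1-Q}$ women.

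Two questions seem to us the most interesting. The first is whether a constant factor is still possible when the man may never return to a woman he has left. The second is whether $\mathcal H$ is a lower bound, for every log-concave noise, against a strategy that is told the exact list of values in the pool and lacks only their order.
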